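# On the Ritz Values of Infinite-Dimensional Convex Programs

Claude

*Autonomous unpublished manuscript*

#### Abstract

Minimizing a program on $L_2(0,1)$ over step functions with at most $k$ freely placed jumps gives a nonincreasing sequence of Ritz values. We determine which real sequences arise when the objective and the finitely many constraints are integral functionals and the variable is subject to pointwise bounds. With $m$ constraints, exact or penalized, the sequence is convex up to a delay of $2m+1$ indices, and a quadratic program attains this delay. Conversely, every bounded nonincreasing sequence of finite delay $s\geq1$ is the Ritz sequence of a linear program with $3s-1$ exact constraints on a bounded set. If the first $s$ terms are disregarded and the set may be unbounded, then $s$ constraints suffice, and this number cannot be lowered in general. We also obtain the sharp look-ahead, $2m+2$, for a stopping test in the penalty–Ritz method.

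Beltrami [1] proposed to solve a convex program on $L_2$ by penalizing the constraints and minimizing the result over functions with $k$ steps. He observed that the minimum decreases with $k$, and suggested raising $k$ until the improvement ceases. In this note we ask how much more than monotonicity can be asserted. We read the minimum as taken over all step functions of the given size, so that the break points are free. For arbitrary convex functionals nothing more is true. For integral functionals there is exactly one further restriction when the constraints are enforced exactly: some convex sequence must lie between the sequence of values and a translate of it. We call the least possible translation the *delay*, and show that it determines, within constant factors, how many constraints are needed to produce the sequence.

The question is an analogue of Bernstein's inverse problem on prescribed errors of best approximation [2]. For nonlinear approximation in Hilbert space, Borodin and Kopecká [3] showed that the usual dictionaries do not realize all strictly decreasing null sequences. Aggarwal, Schieber and Tokuyama [4] proved that the optimal cost of a partition into $k$ intervals is convex in $k$, under a Monge condition and without side constraints. Aubin and Ekeland [5] bounded a different measure of nonconvexity, the duality gap of a separable program, by means of the number of constraints. We know of no earlier description of the Ritz values of constrained programs. In the first section we bound the delay, using the Hobby–Rice theorem [6] and a halving device of Stromquist and Woodall [7]. The second section contains the main results, which are constructions showing how far this bound can be reversed. In the last section we show that the bound is attained and draw the consequence for Beltrami's algorithm.

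## A Convexity Rule

By an *integral program* we mean the problem of minimizing $f$ on
$$\Omega_0=\{x\in L_2(0,1)\mid \alpha\leq x\leq\beta \text{ a.e.}\}$$
subject to $g_j=0$ for $j\leq r$ and $g_j\leq0$ for $r<j\leq m$, where
$$f(x)=\int_0^1\phi_0(t,x(t))\,dt,\qquad g_j(x)=\int_0^1\phi_j(t,x(t))\,dt .$$
The bounds $\alpha,\beta$ are measurable functions, possibly infinite, and are not counted among the $m$ constraints. We assume that $\phi_j(\cdot,\xi)$ is integrable for each real $\xi$, and that $f$ is bounded below on the step functions in $\Omega_0$. Convexity is not assumed. The program is *linear* if every $\phi_j$ is affine in $\xi$ with bounded coefficients. A feasible linear program with $\Omega_0$ bounded is covered by the penalty theorem of [1] (Theorem 1 there and the remarks following it).

Let $N(w)$ be the number of jumps of a step function $w$ in $(0,1)$. Given penalty constants $K=(\kappa_1,\dots,\kappa_m)$ with $0<\kappa_j\leq\infty$, put
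$$f_K=f+\tfrac12\sum_{j\leq r}\kappa_jg_j^2+\tfrac12\sum_{j>r}\kappa_j(g_j^+)^2,\qquad
d_k(K)=\inf\{f_K(w)\mid w\in\Omega_0,\ N(w)\leq k\},$$
where $\infty\cdot0=0$. We write $\kappa=\min\kappa_j$, with $\kappa=\infty$ if $m=0$. When $\kappa=\infty$ the constraints are enforced exactly. In that case we write $d_k$ and call $(d_k)_{k\geq0}$ the *Ritz sequence* of the program.

The *delay* of a nonincreasing sequence $(c_k)_{k\geq0}$ is the least integer $s\geq0$ such that
$$c_{k+s}\leq\frac{(b-k)c_a+(k-a)c_b}{b-a}\tag{1}$$
whenever $0\leq a\leq k\leq b$, $a<b$ and $c_a<\infty$. If there is no such integer, the delay is infinite.

Let $\mathscr C$ be the set of bounded nonincreasing real sequences, and write $c_\infty$ for the limit of $c\in\mathscr C$. The infimum of the right side of (1) over $a,b$ is the greatest convex minorant of $c$. This minorant is nonincreasing and has first term $c_0$. Hence $c\in\mathscr C$ has delay at most $s$ if and only if there is a convex sequence $\psi$ with
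$$c_{k+s}\leq\psi_k\leq c_k\qquad(k\geq0).\tag{2}$$

We need two lemmas. The first is the theorem of Hobby and Rice [6], and the second is obtained by iterating it, in the manner of [7]. Put $\Phi=(f,g_1,\dots,g_m)$.

**Lemma 1.** *Given real functions $q_1,\dots,q_n\in L_1(0,1)$, there is a step function $\varepsilon$ with values $\pm1$ and at most $n$ jumps such that $\int\varepsilon q_j=0$ for every $j$.*

**Lemma 2.** *Let $x,y\in\Omega_0$ be step functions and let $\theta\in[0,1]$ be a multiple of $2^{-p}$, where $p\geq0$ is an integer. There is a step function $z\in\Omega_0$ with*
$$\Phi(z)=(1-\theta)\Phi(x)+\theta\Phi(y),\qquad N(z)\leq(1-\theta)N(x)+\theta N(y)+2(m+1)(1-2^{-p}).$$

*Proof.* First let $\theta=\frac12$ and $p=1$. Apply Lemma 1 to the $m+1$ functions $\phi_j(t,y(t))-\phi_j(t,x(t))$. Let $(z,z')$ equal $(x,y)$ where $\varepsilon=1$ and $(y,x)$ where $\varepsilon=-1$. Then $z,z'\in\Omega_0$ and
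$$\Phi(z)=\Phi(z')=\tfrac12(\Phi(x)+\Phi(y)).$$
Away from the jumps of $\varepsilon$, the pair $z,z'$ has the same jumps as the pair $x,y$. Therefore $N(z)+N(z')\leq N(x)+N(y)+2(m+1)$, and one of $z,z'$ will serve.

Now use induction on $p$, the case $p=0$ being trivial. If $\theta\leq\frac12$, apply the halving step to $x$ and the function already found for $2\theta$. Otherwise apply it to $y$ and the function found for $2\theta-1$. In both cases the excess number of jumps is at most
$$(m+1)(1-2^{1-p})+(m+1)=2(m+1)(1-2^{-p}).\qquad\square$$

**Theorem 1.** *For every integral program with $m$ constraints and every $K$, the sequence $d_k(K)$ has delay at most $2m+1$. Moreover,*
$$d_{\lfloor(a+b)/2\rfloor+m+1}(K)\leq\tfrac12\bigl(d_a(K)+d_b(K)\bigr)\qquad(a,b\geq0).\tag{3}$$

*Proof.* Let $a\leq k\leq b$ and $a<b$. Let $x,y\in\Omega_0$ have at most $a$ and $b$ jumps and finite values of $f_K$. Take a dyadic $\theta$ with $0\leq\theta\leq(k-a)/(b-a)$. The function $z$ of Lemma 2 satisfies $N(z)<k+2m+2$, and so $N(z)\leq k+2m+1$. Since $f_K$ is a convex function of $\Phi$,
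$$d_{k+2m+1}(K)\leq f_K(z)\leq(1-\theta)f_K(x)+\theta f_K(y).$$
Let $\theta$ tend to $(k-a)/(b-a)$ and take the infimum over $x,y$. This gives (1) with $s=2m+1$. The choice $\theta=\frac12$, $p=1$ gives (3) in the same way. $\square$

Thus each constraint can postpone convexity by at most two jumps, however large the penalty constants are. The doubling of the loss between (3) and (1) is familiar from the theory of approximately convex functions [8]. Theorems 4 and 5 will show that both losses are real.

## An Inverse Problem

We now prescribe the sequence and construct the program. Three lemmas come first. Lemma 3 realizes, without constraints, every $e\in\mathscr C$ for which
$$e_p-e_{p+i}\leq e_a-e_{a+i+1}\qquad(0\leq a\leq p,\ i\geq0).\tag{4}$$
In words, $i$ consecutive improvements never exceed $i+1$ consecutive improvements that begin no later. Convex sequences in $\mathscr C$ have this property. Lemma 4 splits any sequence of finite delay into subsequences that have it. Lemma 5 uses two constraints to make the required number of jumps depend on a parameter in a prescribed way.

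Let $e\in\mathscr C$ and $\Delta_i=e_{i-1}-e_i$. Let $J$ be an open interval, with one end called the *head* and the other the *tail*. Starting at the head, divide $J$ into consecutive cells $I_1,I_2,\dots$ with lengths proportional to $\Delta_i+2^{-i}$. Impose the bounds $0\leq(-1)^ix\leq1$ on $I_i$, and put
$$\theta_i(x)=\frac{(-1)^i}{|I_i|}\int_{I_i}x,\qquad h(x)=e_0-\sum_{i\geq1}\Delta_i\theta_i(x).$$
The functional $h$ is affine with bounded coefficients, and $e_\infty\leq h\leq e_0$ within the bounds. We call this arrangement a *chain* for $e$.

To *fill $k$ cells* means to put $x=(-1)^i$ on $I_i$ for $i\leq k$, and $x=0$ on the rest of $J$. This function has $k$ jumps in $J$, vanishes near the tail, and gives $h=e_k$. Its multiples by factors in $[0,1]$ give all values of $h$ in $[e_k,e_0]$.

**Lemma 3.** *Suppose $e\in\mathscr C$ satisfies (4). If a step function $w$ obeys the bounds of a chain for $e$ and has at most $k$ jumps in $J$, then $h(w)\geq e_k$.*

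*Proof.* Take the head on the left. Because the signs alternate, each nonzero step of $w|_J$ lies in a single cell, and its right end is a jump in $J$. Call a cell occupied if it contains such a step.

The occupied cells form finitely many maximal runs $I_{p+1},\dots,I_{p+i}$. Such a run supplies at least $i$ right ends of nonzero steps. If $p\geq1$, the left end of its first nonzero step is a further jump, since $w=0$ immediately before it. Charge the run $i$ if $p=0$, and $i+1$ otherwise. The total charge $k'$ is at most $k$.

A run contributes at most $e_p-e_{p+i}$ to $\sum\Delta_j\theta_j(w)$. Let $a$ be the total charge of the runs before it. Then $a\leq p$, because each extra unit of charge can be assigned to the empty cell preceding its run. If $p\geq1$, then (4) bounds the contribution by $e_a-e_{a+i+1}$. If $p=0$, then $a=0$ and the contribution is at most $e_0-e_i$. These bounds telescope to $e_0-e_{k'}$. Hence $h(w)\geq e_{k'}\geq e_k$. $\square$

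**Lemma 4.** *Let $c\in\mathscr C$ have delay at most $s$, where $s\geq1$. For every $j\geq0$ the sequence $e_n=c_{j+2sn}$ satisfies (4).*

*Proof.* For $p=a$, (4) follows from monotonicity. Let $p>a$, and put $A=j+2sa$, $P=j+2sp$ and $B=P+2si$. The indices $P-s$ and $A+2si+s$ lie in $[A,B]$ and have sum $A+B$. With $\psi$ as in (2), convexity gives
$$e_p+e_{a+i+1}\leq\psi_{P-s}+\psi_{A+2si+s}\leq\psi_A+\psi_B\leq e_a+e_{p+i}.\qquad\square$$

**Lemma 5.** *Let $\omega:[\lambda,\mu]\to\{0,1,2\}$ equal $2$ outside a countable set $V$, and let $T\subset(0,1)$ be an open interval. There are pointwise bounds on $T$ and linear functionals $A,B$, with bounded coefficients supported in $T$, having the following property. For each $v\in[\lambda,\mu]$, the least number of jumps in $T$ of a step function that obeys the bounds and satisfies*
$$A(w)=1,\qquad B(w)=v$$
*is $2+\omega(v)$. This number is attained by a function vanishing near the ends of $T$. If $V$ is finite, the bounds are bounded functions.*

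*Proof.* Take as labels the numbers $\gamma\in V$ with $\omega(\gamma)<2$, together with the two outer labels $\lambda-1$ and $\mu+1$. Give each label a closed interval in $T$, called its block, such that each block has a neighborhood meeting no other block. Require $x=0$ outside the blocks.

On the block $I$ of an outer label, or of a label with $\omega(\gamma)=0$, require $0\leq x\leq1/|I|$. If $\omega(\gamma)=1$, require this on the left half of $I$, and require $-1/|I|\leq x\leq0$ on the right half. Let $\varepsilon(t)$ be the permitted sign and $\gamma(t)$ the label at $t$, both zero outside the blocks. Put
$$A(x)=\int\varepsilon x,\qquad B(x)=\int\gamma\varepsilon x .$$

Suppose $A(w)=1$ and $B(w)=v$. If $w$ is nonzero on at least two blocks, it has at least four jumps. If it is nonzero on just one block, that block has label $v$, so $\omega(v)<2$. The equation $A(w)=1$ then forces $w=\varepsilon/|I|$ on the block, and this function has $2+\omega(v)$ jumps. This proves the lower bound, and attainment when $\omega(v)<2$. When $\omega(v)=2$, write $v$ as a convex combination of the outer labels and use the corresponding constants on their two blocks. $\square$

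The two equations in Lemma 5 are those used with special ordered sets [9]. Here the count of jumps takes the place of an explicit restriction on the support.

**Theorem 2.** *A sequence $e\in\mathscr C$ is the Ritz sequence of an integral program with $m=0$ if and only if it satisfies (4). The program can then be taken linear, with $|\alpha|,|\beta|\leq1$.*

*Proof.* Sufficiency follows from Lemma 3 with $J=(0,1)$ and $f=h$.

For necessity we use an exchange like that in [4]. We may assume $p>a$. Let $x,y\in\Omega_0$ have their jumps in sets $X,Y\subset(0,1)$ of exactly $a$ and $p+i$ points. The function
$$D(t)=|Y\cap(0,t]|-|X\cap(0,t]|$$
starts at $0$, rises by at most one at a time, and ends at $p+i-a\geq i+1$. The first point $t$ at which $D(t)=i+1$ therefore belongs to $Y$.

Let $z$ equal $y$ before $t$ and $x$ after $t$, and let $z'$ be the complementary function. Then
$$N(z)\leq a+D(t)=a+i+1,\qquad N(z')\leq p+i-D(t)+1=p .$$
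Hence $e_{a+i+1}+e_p\leq f(z)+f(z')=f(x)+f(y)$. Taking the infimum over $x,y$ gives (4). $\square$

**Theorem 3.** *A real sequence $c$ is the Ritz sequence of an integral program if and only if it belongs to $\mathscr C$ and has finite delay. If its delay is $s\geq1$, there is a linear program with $3s-1$ inequality constraints and $|\alpha|,|\beta|\leq1$ such that, for all $k\geq0$ and all $K$,*
$$c_k-\frac1{2\kappa}\leq d_k(K)\leq c_k .\tag{5}$$
*Every integral program with Ritz sequence $c$ has at least $(s-1)/2$ constraints.*

*Proof.* Necessity and the last assertion follow from Theorem 1. A sequence of delay zero is convex and is covered by Theorem 2. So let $s\geq1$, and divide $(0,1)$ into consecutive open intervals
$$S_0,\quad J_0,S_1,J_1,\quad J_2,S_2,J_3,\quad\dots,\quad J_{2s-2},S_s,J_{2s-1}.$$
On $J_j$ place a chain for the sequence $(c_{2s+j+2sn})_{n\geq0}$, with functional $h_j$. Let the heads of $J_{2i-2}$ and $J_{2i-1}$ adjoin $S_i$. By Lemma 4, Lemma 3 applies to each chain.

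On each $S_i$ require $0\leq x\leq1$, and let $\sigma_i(x)$ be the mean of $x$ there. With $M=c_0-c_\infty$, put
$$u_i=c_{2i-2}-(c_{2i-2}-c_{2i-1})\sigma_0-M\sigma_i\qquad(1\leq i\leq s).$$
The program is to minimize $f=u_1$ subject to
$$u_i-u_1\leq0\quad(2\leq i\leq s),\qquad h_j-u_1\leq0\quad(0\leq j<2s).$$

Let $F$ be the maximum of all the $u_i$ and $h_j$. We first show that a step function $w\in\Omega_0$ with $F(w)<c_k$ has more than $k$ jumps.

A positive step meeting $S_i$ cannot enter a neighboring chain. Indeed, the first cell of a chain allows only nonpositive values, and cells of both signs accumulate at the tail. Hence $\sigma_i(w)>0$ requires two jumps in $\overline S_i$ if $i\geq1$, and one if $i=0$. The sets $\overline S_i$ and $J_j$ are pairwise disjoint. Also, for $i\geq1$, the equality $\sigma_i=0$ implies $u_i\geq c_{2i-1}$. Thus $\sigma_i(w)>0$ whenever $1\leq i\leq s$ and $2i-1\leq k$.

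Suppose $k<2s$, and write $k=2n+\rho$ with $\rho\in\{0,1\}$. The intervals $S_1,\dots,S_n$ account for $2n$ jumps. If $\sigma_{n+1}(w)>0$, there are two more. Otherwise $u_{n+1}(w)<c_k$ forces $\rho=0$ and $\sigma_0(w)>0$, which gives one more. In either case $N(w)>k$.

Suppose $k\geq2s$, and write $k=2s+2sn+\rho$ with $0\leq\rho<2s$. The intervals $S_1,\dots,S_s$ account for $2s$ jumps. If $w$ has $n_j$ jumps in $J_j$, Lemma 3 gives
$$c_{2s+j+2sn_j}\leq h_j(w)<c_k,$$
so that $j+2sn_j>\rho+2sn$. Hence $n_j\geq n+1$ for $j\leq\rho$, and $n_j\geq n$ for the other $j$. Adding gives $N(w)\geq k+1$.

The largest constraint violation is $F-u_1\geq0$. For $N(w)\leq k$ we therefore have
$$f_K\geq u_1+\tfrac12\kappa(F-u_1)^2\geq F-\frac1{2\kappa}\geq c_k-\frac1{2\kappa}.$$

It remains to find a feasible $w$ with $N(w)\leq k$ and $f(w)=c_k$. If $k=2n+\rho<2s$, put $w=1$ on $S_1,\dots,S_n$, $w=\rho$ on $S_0$, and $w=0$ elsewhere. If $k=2s+2sn+\rho$, put $w=0$ on $S_0$ and $w=1$ on the other $S_i$. Then fill $n+1$ cells of $J_j$ for $j<\rho$, and $n$ cells for $j\geq\rho$.

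In both cases $N(w)\leq k$ and $F(w)\leq c_k$, where we use that $\sigma_i=1$ implies $u_i\leq c_\infty$. For $k\leq1$ we already have $u_1(w)=c_k$. For $k\geq2$, lower the constant value on $S_1$ until $u_1(w)=c_k$. This is possible because $u_1\geq c_1$ when $\sigma_1=0$. No other $u_i$ or $h_j$ changes, and no jump is added. The resulting function is feasible, and (5) follows. $\square$

Theorem 3 locates the necessary number of constraints between $(s-1)/2$ and $3s-1$. If a few initial terms are disregarded, the worst case can be found exactly.

**Theorem 4.** *Let $s\geq1$.*

*(a) If $c\in\mathscr C$ has delay at most $s$, there is a linear program with $s$ constraints such that $d_k=c_k$ for all $k\geq s$. The set $\Omega_0$ may be unbounded, but it can be taken bounded if $c$ is eventually constant.*

*(b) There is a $c\in\mathscr C$ of delay $s$ such that no integral program with fewer than $s$ constraints has $d_k(K)=c_k$ for all large $k$, for any $K$. There is also an eventually constant $c\in\mathscr C$ of delay $s$ for which no such program has $d_k(K)=c_k$ for all $k\geq s$.*

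*Proof.* (a) Put $l=\lfloor s/2\rfloor$. Deleting initial terms does not increase the delay. It is therefore enough, for any $c$ as in (a), to construct a program with $d_{2l+k}=c_k$ for all $k\geq0$.

Let $\psi$ be the greatest convex minorant of $c$. For even $s$ put $c'=\psi$. For odd $s$ put $c'_0=c_0$ and $c'_k=\min(c_k,\psi_{k-1})$ for $k\geq1$. In both cases $c'\in\mathscr C$, and (2) gives
$$c'_0=c_0,\qquad c_{k+2l}\leq c'_k\leq c_k.\tag{6}$$
For odd $s$ we also have $c'_{k+1}\leq\psi_k\leq c'_k$, so $c'$ has delay at most one. Define
$$\nu(v)=\min\{k\mid c_k\leq v\},\qquad \nu'(v)=\min\{k\mid c'_k\leq v\},$$
with $\min\emptyset=\infty$. By (6), $\nu'\leq\nu\leq\nu'+2l$.

Divide $(0,1)$ into consecutive open intervals $J_0,T_1,\dots,T_l,J_1$. We first realize $c'$ on $J_0\cup J_1$, using $s-2l$ constraints.

For even $s$, place on $J_0$ a chain for $c'$ with head at $0$. Let $f$ be its functional, and require $x=0$ on $J_1$.

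For odd $s$, place chains for $(c'_{2n})$ and $(c'_{2n+1})$ on $J_0$ and $J_1$, with heads at $0$ and $1$. Put $f=h_0$ and impose $h_1-h_0\leq0$. If $w$ obeys this constraint and has $n_0$ and $n_1$ jumps in the two chains, Lemmas 3 and 4 give
$$f(w)\geq\max(c'_{2n_0},c'_{2n_1+1})\geq c'_{n_0+n_1}.$$
Conversely, filling $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ cells makes $h_0,h_1\leq c'_k$. Scaling on $J_0$ then raises $f$ to any value in $[c'_k,c_0]$, and at such a value the constraint holds.

In both cases $f$ takes its values in $[c_\infty,c_0]$. For $v$ in this interval, the least number of jumps in $J_0\cup J_1$ compatible with $f=v$ is $\nu'(v)$. When finite, this number is attained by a function vanishing near the inner ends of $J_0$ and $J_1$.

Now let $V=\{c_k\mid k\geq0\}$. For $v\in V$ write
$$\nu(v)-\nu'(v)=\omega_1(v)+\dots+\omega_l(v),\qquad\omega_i(v)\in\{0,1,2\},$$
and put $\omega_i=2$ on $[c_\infty,c_0]\setminus V$. Apply Lemma 5 to $\omega_i$ on $T_i$, and impose
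$$A_i-1=0,\qquad B_i-f=0\qquad(1\leq i\leq l).$$
There are now $s$ constraints. If $V$ is finite, $\Omega_0$ is bounded.

A feasible step function $w$ with $f(w)=v$ satisfies
$$N(w)\geq\nu'(v)+\sum_{i=1}^l(2+\omega_i(v))\geq2l+\nu(v).\tag{7}$$
The second inequality is an equality for $v\in V$, and otherwise follows from $\nu\leq\nu'+2l$. Thus $N(w)\leq2l+k$ implies $\nu(v)\leq k$, that is, $v\geq c_k$.

For $v=c_k$, the minimal functions on the separate intervals join without new jumps, since they vanish near the junctions. They give equality throughout (7), and so have at most $2l+k$ jumps in all. Hence $d_{2l+k}=c_k$.

(b) Let $b=2s+1$. Let $\psi$ be a continuous function on $[0,\infty)$ with slope $-2^{-n}$ on $[nb,(n+1)b]$, and put
$$c_{nb+i}=\psi\bigl(nb+(i-s)^+\bigr)\qquad(n\geq0,\ 0\leq i<b).$$
Then $c\in\mathscr C$ and (2) holds, so the delay is at most $s$.

Suppose that a program with $m<s$ constraints has $d_k(K)=c_k$ for $a\leq k\leq a+b$, where $a=nb$. Since $a+s+m+1\leq a+2s$, inequality (3) gives
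$$\psi(a+s)=c_{a+2s}\leq\tfrac12(c_a+c_{a+b})=\psi(a+s+\tfrac12).$$
This is false, so agreement fails on each of these ranges of indices. For the eventually constant example, make $\psi$ constant beyond $2b$ and use $n=1$.

In both examples the delay is exactly $s$. Otherwise part (a), or Theorem 2 when $s=1$, would supply a program with $s-1$ constraints. $\square$

Theorems 1 and 4 describe what $m$ constraints can do. From index $m$ on they can produce every sequence in $\mathscr C$ of delay at most $m$. They cannot produce every sequence of delay $m+1$, and their Ritz sequences never have delay above $2m+1$. We have not determined the worst-case number of constraints when the initial terms must be matched as well, or when $\Omega_0$ must be bounded and $c$ is not eventually constant. In these cases it lies between $s$ and $3s-1$.

*Remark.* The integral form is essential to Theorem 1. Given any $c\in\mathscr C$, take the cells and bounds of a chain on $(0,1)$, and put
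$$f(x)=\sup_{i\geq1}\bigl[c_{i-1}-(c_0-c_\infty)\theta_i(x)\bigr].$$
This functional is finite, convex and lower semicontinuous on the bounded closed convex set $\Omega_0$. A step function with at most $k$ jumps occupies at most $k$ cells. It therefore leaves one of the first $k+1$ cells empty, and so $f\geq c_k$. Filling $k$ cells gives equality. Hence, in the full generality of the penalty theorem of [1], every bounded nonincreasing sequence occurs.

## A Stopping Rule

We return to the decision of when to stop raising $k$. Suppose $d_k(K)$ is finite. Apply Theorem 1 in the form (1), with the three indices $k$, $k+1$ and $k+j$. This gives
$$d_k(K)-d_{k+j}(K)\leq j\,\bigl(d_k(K)-d_{k+2m+2}(K)\bigr)\qquad(j\geq1).\tag{8}$$
So if $2m+2$ further jumps improve the value of an integral program by at most $\epsilon$, then no refinement improves it by more than $\epsilon$ per added jump. If they bring no improvement, no refinement does. The estimate is independent of $K$ and of the data. The last theorem shows that a shorter look-ahead gives no estimate of this kind, even with $j$ replaced by any factor depending only on $j$ and $m$.

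**Theorem 5.** *For every $m\geq0$ and $\epsilon>0$ there is an integral program on $\Omega_0=L_2(0,1)$, with objective $\|x\|^2-2(x,e_0)$ and $m$ linear inequality constraints, such that*
$$-\epsilon\leq d_{2m+1}(K)\leq d_0(K)\leq0,\qquad d_{2m+2}(K)\leq-\frac1{m+1}$$
*whenever $\kappa\geq4/\epsilon$. The program satisfies the hypotheses of both theorems of [1]. If $\epsilon<1/(2(m+1)^2)$, then $d_k(K)$ has delay exactly $2m+1$ for these $K$.*

*Proof.* Divide $(0,1)$ into equal open intervals $J_0,\dots,J_m$. Let $I_i$ be concentric with $J_i$ and of length $\delta\leq1/(2m+2)$. Let $e_i$ be $\delta^{-1/2}$ times the indicator function of $I_i$, so that the $e_i$ are orthonormal. Take
$$g_j(x)=(x,e_0-e_j)\leq0\qquad(1\leq j\leq m).$$
The objective is strictly convex and coercive, the $g_j^2$ are convex, and all derivatives are weakly continuous. Also $(g'_j,-e_0)=-1$ for every $j$, which is the constraint qualification of [1].

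The zero function gives $d_0(K)\leq0$. The function $(e_0+\dots+e_m)/(m+1)$ is feasible, has $2m+2$ jumps, and has objective value $-1/(m+1)$.

Now let $N(w)\leq2m+1$. Some $J_i$ contains at most one jump. Each value of $w$ on $I_i$ is then taken throughout one of the two components of $J_i\setminus I_i$, and these have length at least $1/(4m+4)$. Hence $w^2\leq4(m+1)\|w\|^2$ on $I_i$, and
$$|(w,e_i)|\leq\eta\|w\|,\qquad\eta=2\sqrt{(m+1)\delta} .$$
Put $\gamma=(w,e_0-e_i)^+$. This is a constraint violation if $i\geq1$, and is zero if $i=0$. Since $(w,e_0)\leq\eta\|w\|+\gamma$,
$$f_K(w)\geq\|w\|^2-2\eta\|w\|-2\gamma+\tfrac12\kappa\gamma^2\geq-\eta^2-\frac2\kappa .$$
Choosing $\delta$ so that $\eta^2\leq\epsilon/2$ proves the remaining inequality.

Finally, if the delay were at most $2m$, then (1) with the indices $0$, $1$ and $2m+2$ would give $d_{2m+1}(K)\leq-1/(2(m+1)^2)$. This is impossible for the stated $\epsilon$. $\square$

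In this example the values for $k=0,\dots,2m+1$ agree to within $\epsilon$ for all large penalty constants, yet they exceed the optimum by at least $1/(m+1)-\epsilon$. Raising the penalty constants therefore does not expose a premature stop. The obstruction consists of separated short intervals, each costing two break points. The same obstruction underlies Segal-Halevi's lower bound on the number of cuts in fair division with unequal entitlements [10].
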